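\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\title{Strategizing against Every Learner:\\
Nearly Tight Bounds on How Long Manipulation Can Last}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many rounds does a learner with $N$ actions need before manipulating her stops paying off? Deng, Schneider and Sivan showed that a no-swap-regret learner holds her opponent to the Stackelberg value in the limit, at a speed that depends on the game. Swap regret, measured on mixed strategies, can be driven below any fixed $\eps$ per round in $\polylog N$ rounds. We show that in the worst case the Stackelberg guarantee takes nearly $N$ rounds, for every learner who does not know her opponent's utilities. For each $\gamma>0$ there is an $\eps>0$ such that, for large $N$ and any horizon up to $N^{1-\gamma}$, every such learner concedes $\eps$ per round above the Stackelberg value in some game. This holds even if she knows her own utility matrix and observes the opponent's actions. If she observes only her reward vectors, she can be made to concede almost the whole utility range at any horizon $o(N)$. The exponent is tight: a computationally inefficient learner who observes only reward vectors concedes at most $\eps$ per round, in every game, after $N\poly(\log N,1/\eps)$ rounds. With bandit feedback and $\eps<1/2$, no number of rounds suffices for all games, even when $N=2$.
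\end{abstract}

\section{Introduction}

Suppose that a \emph{learner} with $N$ actions plays a bimatrix game for $T$ rounds against an \emph{optimizer} who knows her algorithm. She does not know his utilities. \citet{DSS19} showed that, under a mild assumption, he can approach the Stackelberg value $V$ per round against any no-regret algorithm, and that in some games he can beat $V$ against popular algorithms. They also found a defense: his total utility is at most
\begin{equation}\label{eq:dss}
VT+C_G\cdot(\text{the learner's swap regret}),
\end{equation}
where the constant $C_G$ depends on the game $G$. Their proof obtains $C_G$ by compactness, and it cannot be bounded in terms of $N$.

How soon can a defense take effect? There is reason to hope that it can do so very quickly. Low swap regret is necessary as well as sufficient for non-manipulability \citep{MMSS22}. The optimizer's expected utility depends only on the learner's mixed strategies, and the swap regret of mixed strategies can be brought below $\eps T$ in $\polylog N$ rounds for any fixed $\eps$ \citep{DDFG24,PR24}. Can some learner, perhaps one tailored to her own utility matrix, hold the optimizer to $V+\eps$ per round just as fast? We show that no learner can, and that the right number of rounds is nearly linear in $N$.

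\paragraph{Our results.}
Utilities lie in $[-1,1]$, and the optimizer's \emph{surplus} is his expected total utility minus $VT$. A \emph{game-aware} learner knows her own utility matrix and observes the optimizer's past actions. A \emph{game-agnostic} learner observes only her past reward vectors, as in the experts setting.

Our main lower bound applies to game-aware learners (Theorem~\ref{thm:aware}). For every sufficiently small fixed $\eps>0$ and all large $N$, we construct a single utility matrix for the learner, with at most $N$ actions per player and no weakly dominated learner action. For every learner and every horizon
\[
T\le N^{1-O(\sqrt{\eps}\log(1/\eps))},
\]
there are utilities for the optimizer under which a fixed sequence of actions earns him surplus at least $\eps T$.

Three further results complete the picture.
\begin{enumerate}[topsep=2pt,itemsep=1pt,leftmargin=*]
\item For every game-agnostic learner and every $T<N$, there are games in which the surplus is at least $2T(1-T/N-\eta)$, for any $\eta>0$ (Theorem~\ref{thm:agnostic}). No surplus can exceed $2T$.
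\item For every $\eps\in(0,1)$, some game-agnostic learner concedes surplus at most $\eps T$ in every game once $T\ge N\poly(\log N,1/\eps)$ (Theorem~\ref{thm:upper}). The bound does not involve the utilities or the number of optimizer actions. This learner is not computationally efficient.
\item With bandit feedback, for every $T$ and every learner there are games with $N=2$ in which the surplus is at least $(1/2-\eta)T$, for any $\eta>0$ (Theorem~\ref{thm:bandit}).
\end{enumerate}
Thus, for each fixed $\eps\in(0,1)$, the worst-case number of rounds that a game-agnostic learner needs lies between $(1-\eps/2)N$ and $N\polylog N$. Knowing her own matrix can lower the exponent of $N$ only by an amount that vanishes with $\eps$.

\paragraph{Comparison to prior work.}
Inequality \eqref{eq:dss} comes from the proof of Theorem~7 in the revised arXiv version of \citet{DSS19}. Their Theorem~8 deduces that ordinary no-regret learning suffices when $N=2$. Both theorems fix the game and let $T$ grow, and both allow bandit feedback. Our results show how far they can be made uniform over games. \citet{LC24} prove a bound of the form \eqref{eq:dss} for general principal-agent problems, again with an instance-dependent constant. \citet{ACMMSS25}, from whom we take the terms game-aware and game-agnostic, control the surplus through the Euclidean distance to the profiles with zero swap regret; see also \citet{AFFLS26}. For a game-aware learner facing $M$ optimizer actions this gives surplus $O(\sqrt{MNT})$, which calls for order $N^2$ rounds in square games. Theorem~\ref{thm:upper} removes the factor $M$, at the price of a worse dependence on $\eps$.

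The earlier lower bounds that we know of come from swap regret, through the reduction of \citet{MMSS22}. The constructions of \citet{DDFG24} and \citet{PR24} give surplus $T/\polylog N$ for $T$ up to about $N$. For a fixed $\eps$, their own algorithms show that this route cannot rule out $\polylog N$ rounds. We borrow their idea of traversing a tree while skipping random subtrees. The game that we build on the tree is different, and it makes the gain per round independent of the depth. When swap regret is measured on \emph{sampled} actions, $\Omega(N)$ rounds are known to be necessary \citep{BM07,Ito20}. Those bounds choose the swap after seeing the learner's coin flips, so they do not bound the surplus of an optimizer whose utilities are fixed in advance.

\paragraph{Other related work.}
The study of optimal play against learners goes back to the auction setting of \citet{BMSW18}. For its computational complexity, see \citet{ADR25} and \citet{SV26}. Another defense is to best respond to calibrated forecasts of the optimizer's action \citep{HPY23}. The number of rounds needed for calibration in total variation grows with $M$; see \citet{Peng25}, \citet{FGMS25} and \citet{FM26} for high-dimensional calibration. Our upper bound uses ball growing \citep{Awe85} and Maurey's sampling argument \citep{Pis81}. It tracks a sequence of target responses, as in \citet{BS15}, and nests a fast learner inside a slow one, as in work on opportunistic approachability \citep{MMOSZ26}.

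\section{Model and Preliminaries}

\subsection{Games and surplus}

The optimizer has actions $a_1,\dots,a_M$ and the learner has actions $b_1,\dots,b_N$. Their utilities $u_O(a,b)$ and $u_L(a,b)$ lie in $[-1,1]$ and extend bilinearly to mixed strategies. The \emph{Stackelberg value} $V$ is the maximum of $u_O(\alpha,b)$ over mixed strategies $\alpha$ and best responses $b$ to $\alpha$. A learner action is \emph{weakly dominated} if some mixture of her other actions does at least as well against every optimizer action. \citet{DSS19} assume that there are no such actions. Our lower bounds respect this assumption, and our upper bound does not need it.

In round $t$ the players simultaneously choose $a^t$ and $b^t$. The learner draws $b^t$ from a mixed strategy $\beta^t$, and her \emph{reward vector} is $r^t=(u_L(a^t,b_j))_{j\in[N]}$.

\begin{definition}
The optimizer's \emph{surplus} is $\E\big[\sum_{t=1}^T u_O(a^t,b^t)\big]-VT$.
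\end{definition}

The game is fixed before play begins. In our lower bounds it may depend on $T$ and on the learner's algorithm, but not on her coin flips. The lower bounds use non-adaptive optimizers, and the upper bound holds against adaptive ones.

\subsection{Learners and swap regret}

No learner in this paper observes $u_O$. Learners may know $T$ and may use unlimited computation.

\begin{definition}
Before round $t$, a \emph{game-aware} learner knows $u_L$ and $a^1,\dots,a^{t-1}$. A \emph{game-agnostic} learner knows $N$ and $r^1,\dots,r^{t-1}$. A \emph{bandit} learner knows $u_L$ and the utilities that she has received. Each also knows her own past actions.
\end{definition}

A game-aware learner can simulate the other two kinds. The swap regret of the learner's mixed strategies is
\[
\max_{\pi:[N]\to[N]}\ \sum_{t=1}^T\sum_{j=1}^N\beta^t_j\,\big(r^t_{\pi(j)}-r^t_j\big).
\]
A game-agnostic learner can keep it below $\eps T$ once $T\ge(\log N/\eps^2)^{O(1/\eps)}$ \citep{DDFG24,PR24}. We use this fact only for comparison.

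\section{Playing against game-aware learners}

In this section we show that knowing her own utilities does not protect the learner.

\begin{theorem}\label{thm:aware}
Let $s\ge10$ be an integer and let $N$ be sufficiently large in terms of $s$. There is a matrix $u_L$, with at most $N$ actions per player and no weakly dominated learner action, that has the following property. For every $T\le N^{1-\log_2(6s)/s}$ and every game-aware learner, there are utilities $u_O$ and a fixed sequence of pure actions that give the optimizer surplus at least $T/(200s^2)$.
\end{theorem}

The optimizer will sweep the leaves of a randomly pruned tree from left to right. A learner action names an approximate median $m$ of his play and makes claims about how much weight lies in the subtrees to the right of $m$. If she uses the action before the sweep has passed $m$, a constant fraction of her claims will, in expectation, concern subtrees that turn out to be pruned. If she uses it afterwards, she is on the wrong side of the median. The optimizer's utilities will reward both errors.

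\subsection{The learner's utilities}

Let $k\ge1$ be the largest integer with $2(3s2^s)^k\le N$, and put $d=sk$. Take a complete binary tree of depth $d$, with leaves $1,\dots,2^d$ from left to right. The leaves to the right of a leaf $m$ are partitioned by the subtrees that hang to the right of the path from the root to $m$. There are at most $d$ such subtrees. Call them $I_{m,1},I_{m,2},\dots$.

An optimizer action is a pair $a=(v,\sigma)$, where $v$ is a leaf and $\sigma\in\{\pm1\}$. A learner action is a triple $b=(m,\sigma',n)$, where $m$ is a leaf, $\sigma'\in\{\pm1\}$, and $n$ assigns an integer $n_h\ge0$ to each subtree $I_{m,h}$, subject to $|n|:=\sum_hn_h\le k$. Each player has at most
\[
2^{d+1}\binom{d+k}{k}\le2\big(2^se(s+1)\big)^k\le2(3s2^s)^k\le N
\]
actions. Define
\begin{align*}
g(a,b)&=\one[(v,\sigma)=(m,\sigma')]+\sum_h\Big(n_h\one[v\in I_{m,h}]-\frac{n_h(n_h+1)}{16d}\Big),\\
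u_L(a,b)&=2^{-d}\Big(-|v-m|+\frac{g(a,b)}{6k}\Big).
\end{align*}
Since $|g|\le k$, we have $|u_L|\le1$. The entries are rationals with $O(\log N)$ bits.

\begin{lemma}\label{lem:br}
If $b=(m,\sigma',n)$ is a best response to $\alpha$, then
\begin{enumerate}[label=(\alph*),topsep=2pt,noitemsep]
\item $\Pr_\alpha[v\le m]\ge1/3$ and $\Pr_\alpha[v\ge m]\ge1/3$;
\item $\Pr_\alpha[v\in I_{m,h}]\ge n_h/(8d)$ for every $h$;
\item if $|n|<k$, then $\Pr_\alpha[(v,\sigma)=(m,\sigma')]\ge1/12$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first inequality in (a) is trivial if $m=2^d$. Otherwise, switching to $(m+1,\sigma',0)$ raises the expectation of $-|v-m|$ by $1-2\Pr_\alpha[v\le m]$ and lowers that of $g/(6k)$ by at most $1/3$. The switch is not profitable, so $\Pr_\alpha[v\le m]\ge1/3$. Switching to $m-1$ gives the second inequality.

Lowering a positive $n_h$ by one changes the expectation of $g$ by $n_h/(8d)-\Pr_\alpha[v\in I_{m,h}]$. This cannot be positive, which proves (b).

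If $|n|<k$, the learner can also raise any $n_h$ by one, so $\Pr_\alpha[v\in I_{m,h}]\le(n_h+1)/(8d)$. Summing over $h$ gives $\Pr_\alpha[v>m]\le(k+d)/(8d)<1/6$. By (a), $\Pr_\alpha[v=m]\ge1/6$. Flipping $\sigma'$ is not profitable, so at least half of this probability is on $(m,\sigma')$.
\end{proof}

Now delete weakly dominated learner actions, one at a time, until none remain. A deletion does not change $\max_bu_L(\alpha,b)$ for any $\alpha$. Hence a best response in the smaller game is also one in the original game, and Lemma~\ref{lem:br} still holds. This is the matrix of Theorem~\ref{thm:aware}.

\subsection{Beating the Stackelberg value}

\begin{proof}[Proof of Theorem~\ref{thm:aware}]
We choose the optimizer at random. Mark each vertex that is a right child as \emph{cut}, independently with probability $1/s$. Give each leaf $v$ an independent uniform sign $\sigma_v$. A leaf \emph{survives} if neither it nor any of its ancestors is cut. Leaf $1$ always survives. An optimizer action $(v,\sigma)$ is \emph{live} if $v$ survives and $\sigma=\sigma_v$.

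For a learner action $b=(m,\sigma',n)$, put
\[
q(b)=\begin{cases}
\displaystyle\sum_h\frac{n_h}{8d}\,\one[\text{the root of }I_{m,h}\text{ is cut}]&\text{if }|n|=k,\\[3mm]
\dfrac1{12}\,\one[\sigma_m\ne\sigma']&\text{if }|n|<k.
\end{cases}
\]
The mean of $q(b)$ is $1/(8s^2)$ in the first case and $1/24$ in the second. With $c=1/(48s^2)$, we therefore have $\E q(b)\ge6c$ for every $b$. For $a=(v,\sigma)$, define
\[
u_O(a,b)=\frac{q(b)-\one[a\text{ is not live}]}{2}+
\begin{cases}c&\text{if }v>m,\\-2c&\text{if }v\le m.\end{cases}
\]
These utilities lie in $[-1,1]$.

\medskip\noindent\textbf{Step 1 (The Stackelberg value is at most zero).}
Fix any outcome of the cuts and signs, and let $b$ be a best response to $\alpha$. By Lemma~\ref{lem:br}(b) and (c), $\alpha$ puts probability at least $q(b)$ on actions that are not live. So the first term of $u_O(\cdot,b)$ has nonpositive mean under $\alpha$. By Lemma~\ref{lem:br}(a), the second term has mean at most $\frac23c-\frac13\cdot2c=0$. Hence $V\le0$.

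\medskip\noindent\textbf{Step 2 (Many leaves survive).}
The number $Z$ of surviving leaves is the size of generation $d$ of a Galton--Watson process. Its offspring distribution has mean $\mu=2-1/s$ and variance $(\mu-1)/s$. Thus $\E Z=\mu^d$ and $\operatorname{Var}Z=\mu^{d-1}(\mu^d-1)/s$. Chebyshev's inequality gives
\[
\Pr[Z<\mu^d/2]\le\frac4{s\mu}\le\frac4{19}<\frac14.
\]
Since $\mu^s\ge2^{s-1}$ and $N<2(3s2^s)^{k+1}$,
\[
\mu^d/2\ge2^{(s-1)k-1}\ge2^{-s-1}N^\theta,
\qquad\text{where}\quad
\theta=\frac{s-1}{s+\log_2(3s)}>1-\frac{\log_2(6s)}s.
\]
For large $N$ it follows that $T\le\mu^d/2$, and so $\Pr[Z<T]\le1/4$.

\medskip\noindent\textbf{Step 3 (Every round is profitable).}
The optimizer plays the live actions once each, from left to right. If they run out, he repeats the last one. Fix a round $t\le T$ and a leaf $v$. Condition on the learner's coins, on the signs of the leaves smaller than $v$, and on the marks of all vertices whose subtree contains a leaf that is at most $v$. This information determines whether $v$ is the $t$-th surviving leaf. Suppose that it is. Then the information also determines $a^1,\dots,a^{t-1}$, and hence the learner's action $b^t=(m,\sigma',n)$.

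If $m<v$, the optimizer receives at least $c$. If $m\ge v$, then $q(b^t)$ depends only on $\sigma_m$ and on the marks of vertices whose leaves are all larger than $v$. We have conditioned on none of these. His conditional expected utility is therefore at least $6c/2-2c=c$.

So his expected utility in round $t$ is at least $c$ given $Z\ge t$. When $Z<t$ he still plays a live action and receives at least $-2c$. Altogether
\[
\E u_O(a^t,b^t)\ge\tfrac34c-\tfrac14\cdot2c=\frac1{192s^2}.
\]
Sum over $t$. Some outcome of the cuts and signs gives him at least $T/(200s^2)$ in expectation over the learner's coins. That outcome fixes $u_O$ and his sequence of actions, and $V\le0$ by Step~1.
\end{proof}

\section{Playing against learners with less information}

We now turn to the two feedback models of \citet{DSS19}. In the experts setting we determine the number of rounds up to a factor $\polylog N$ for every fixed $\eps\in(0,1)$. In the bandit setting no such number exists for $\eps<1/2$.

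\subsection{Almost the whole utility range for linearly many rounds}

\begin{theorem}\label{thm:agnostic}
Let $T<N$ and $\eta\in(0,1)$. For every game-agnostic learner there is an $N\times N$ game, with no weakly dominated learner action, in which $V\le-1+2\eta$ and a fixed sequence of pure actions gives the optimizer expected utility at least $T(1-2T/N)$. His surplus is thus at least $2T(1-T/N-\eta)$.
\end{theorem}
\begin{proof}
Put $\delta=\eta(1+1/\eta)^{-T}$ and consider the game in Table~\ref{tab:game}. Each $b_j$ is the unique best response to $a_j$, so none is weakly dominated.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
&$j<i$&$j=i$&$i<j\le T$&$j>\max(i,T)$\\\hline
$i\le T$&$(1,-1)$&$(-1,\eta)$&$(-1,0)$&$(1,0)$\\\hline
$i>T$&$(-1,0)$&$(-1,\delta)$&does not occur&$(-1,0)$\\\hline
\end{tabular}
\caption{The utilities $(u_O,u_L)$ at the pair $(a_i,b_j)$.}\label{tab:game}
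\end{table}

Let $b_j$ be a best response to $\alpha$. Write $X_i=\alpha_i+\dots+\alpha_T$ and $X_{T+1}=0$. The learner's utility from $b_i$ is $\eta\alpha_i-X_{i+1}$ for $i\le T$, and it lies in $[0,\delta]$ for $i>T$.

If $j\le T$, comparison with $b_N$ gives $X_{j+1}\le\eta$. Then $u_O(\alpha,b_j)=-1+2X_{j+1}\le-1+2\eta$. If $j>T$, then $\eta\alpha_i\le X_{i+1}+\delta$ for all $i\le T$, so $X_i+\delta\le(1+1/\eta)(X_{i+1}+\delta)$. Iterating gives $X_1\le\eta$, and again $u_O(\alpha,b_j)=-1+2X_1\le-1+2\eta$. This bounds $V$.

Relabel the learner's actions by a uniformly random permutation, and let the optimizer play $a_1,\dots,a_T$ in order. Before round $t$, the actions $b_t,\dots,b_N$ have had reward zero in every round, so their labels are exchangeable given the learner's observations. She therefore plays one of $b_t,\dots,b_T$ with probability at most $(T-t+1)/(N-t+1)\le T/N$. Every other action gives the optimizer utility $1$. His expected total is at least $T(1-2T/N)$, and this holds for some fixed permutation.
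\end{proof}

\subsection{A learner that matches the lower bounds}

We next show that the exponent of $N$ in Theorems~\ref{thm:aware} and~\ref{thm:agnostic} cannot be raised above one. We have not tried to optimize the other exponents.

\begin{theorem}\label{thm:upper}
For all $N\ge2$ and $\eps\in(0,1)$, there are a game-agnostic learner and a number $T_0=O\big(N\eps^{-16}\log^{11}(N/\eps)\big)$ with the following property. In every game with $N$ learner actions, against every optimizer and for every $T\ge T_0$, the surplus is at most $\eps T$. The swap regret of the learner's mixed strategies is also at most $\eps T$.
\end{theorem}

We first remove $u_O$ from the problem. A \emph{test for $j$} is a function $\ell(r)=\sum_i\lambda_i(r_i-r_j)$ on $\R^N$ with all $\lambda_i\ge0$. It is \emph{valid} for a sequence of reward vectors if $\ell(r^t)\ge-1$ for all $t$.

\begin{lemma}\label{lem:tests}
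Every game has tests $\ell_1,\dots,\ell_N$, where $\ell_j$ is a test for $j$, that are valid for every sequence of play and satisfy $u_O(a^t,b_j)-V\le2\min\{1,\ell_j(r^t)\}$ in every round.
\end{lemma}
\begin{proof}
Let $f(a)=(u_O(a,b_j)-V)/2\in[-1,1]$. By the definition of $V$, we have $\sum_ax_af(a)\le0$ whenever $x\ge0$ and $\sum_ax_a(u_L(a,b_i)-u_L(a,b_j))\le0$ for all $i$. Farkas' lemma gives $\lambda\ge0$ such that $f(a)\le\sum_i\lambda_i(u_L(a,b_i)-u_L(a,b_j))$ for all $a$. Both claims now follow from $|f|\le1$.
\end{proof}

The tests have about $N^2$ coefficients in total, which suggests that $N^2$ rounds are needed. We avoid this as follows. If about $k$ actions are close to being best responses, the learner can put probability about $1/k$ on each. A test for one of these actions turns out to have only about $k$ relevant parameters. The two factors cancel, so each action costs only $\poly(\log N,1/\eps)$ rounds.

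We will prove the bound $44\eps T$ and then rescale $\eps$. Set
\[
L=\lfloor\log_2N\rfloor+1,\qquad
\rho=\frac\eps{2L},\qquad
\delta_q=\rho\,(2N^4)^{-q},\qquad
n=\Big\lceil\frac{4\ln(NL)}{\eps^2}\Big\rceil.
\]
Consider $T_0$ rounds, where $n$ divides $T_0$, and split them into \emph{blocks} of $n$ consecutive rounds. For a block that ends in round $\tau$, let $x$ be the average of its $n$ reward vectors, and put
\[
K=\operatorname{conv}\{0,r^1,\dots,r^\tau\},\qquad R_{ij}=\max_{t\le\tau}|r^t_i-r^t_j|.
\]
Say that $j$ is \emph{$\delta$-clear} at $z\in\R^N$ if $z_j-z_i\ge\delta R_{ij}$ for all $i$.

\begin{lemma}\label{lem:perturb}
For all $z\in\R^N$ and $\eta>0$, there is a $\xi\in\eta K$ such that some action is $(\eta/N^4)$-clear at $z+\xi$.
\end{lemma}
\begin{proof}
For each unordered pair $\{i,j\}$ with $R_{ij}>0$, take a reward vector that attains $R_{ij}$ and multiply it by an independent uniform number in $[0,\eta/N^2]$. The sum $\xi$ of these vectors lies in $\eta K$. Given the multipliers of the other pairs, $(z+\xi)_i-(z+\xi)_j$ is uniform on an interval of length $\eta R_{ij}/N^2$. Its absolute value is therefore less than $\eta R_{ij}/N^4$ with probability at most $2/N^2$. There are fewer than $N^2/2$ pairs, so some $\xi$ avoids all these events. Take the index of a largest coordinate of $z+\xi$.
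\end{proof}

For $q=1,\dots,L+1$, let $S_q$ be the set of actions that are $\delta_q$-clear at some point of $x+2q\rho K$. Lemma~\ref{lem:perturb} shows that $S_1$ is nonempty. Since $2^L>N$, some $q\le L$ satisfies $|S_{q+1}|\le2|S_q|$. Take the least such $q$, and let $k$ be the power of two with $k\le|S_q|<2k$.

A \emph{slot} is a pair in $[N]\times\{1,2,4,\dots,2^{L-1}\}$, so there are $NL$ slots. We say that the block \emph{selects} the slots $(j,k)$ with $j\in S_q$, for the $q$ and $k$ just chosen. The learner can compute the selection when the block ends. An \emph{expert} $e$ is a rule that assigns to each round $t$ a number $e(t)\in[-1,1]$, as a function of $r^1,\dots,r^t$. The main step is the following lemma, which is proved in the appendix.

\begin{lemma}\label{lem:cover}
There are a number $\Lambda=O\big(\eps^{-12}\log^9(NT_0/\eps)\big)$ and sets of experts $\Ex_{j,k}$, depending only on $N$, $\eps$ and $T_0$, such that $\ln|\Ex_{j,k}|\le k\Lambda$ and the following holds. For every sequence $r^1,\dots,r^{T_0}$, every slot $(j,k)$ and every valid test $\ell$ for $j$, some $e\in\Ex_{j,k}$ satisfies:
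\begin{enumerate}[label=(\alph*),topsep=2pt,noitemsep]
\item $\min\{1,\ell(r^t)\}\le e(t)+2\eps$ in every round $t$;
\item the average of $e(t)$ over any block that selects $(j,k)$ is at most $5\eps$.
\end{enumerate}
\end{lemma}

We also need two standard regret bounds \citep[see][]{CL06,SS12}. First, for $n$ loss vectors in $[-1,1]^D$, follow-the-regularized-leader with the entropy regularizer has regret at most $2\sqrt{n\ln D}$ on any nonempty closed convex subset of the simplex in $\R^D$. Second, exponential weights on a finite set $\Ex$, with rate $\eps\le1$ and gains $g_1,g_2,\ldots:\Ex\to[-1,1]$, satisfies
\begin{equation}\label{eq:hedge}
\sum_Bg_B(e^*)\le\sum_B\E_B[g_B]+\eps\sum_B\E_B[g_B^2]+\frac{\ln|\Ex|}\eps
\qquad\text{for all }e^*\in\Ex,
\end{equation}
where $\E_B$ is the average under the weights used at step $B$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose a multiple $T_0$ of $n$ with $T_0\ge nNL\Lambda/\eps^2$. Since $\Lambda$ is polylogarithmic in $T_0$, we can take $T_0=O(N\eps^{-16}\log^{11}(N/\eps))$.

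\medskip\noindent\textbf{Step 1 (The learner).}
Let $\Y$ be the set of distributions $y$ on slots with $y_{j,k}\le1/k$ for all $(j,k)$. For a block $B$, let $y^B$ be the uniform distribution on the slots that it selects. Then $y^B\in\Y$, because $|S_q|\ge k$.

Each slot $(j,k)$ runs exponential weights with rate $\eps$ on $\Ex_{j,k}$, with one step per block. For $t\in B$, let $\bar e_{j,k}(t)=\E_B[e(t)]$ be the weighted average of its experts. This number is known after round $t$. In each block, the learner runs a fresh copy of follow-the-regularized-leader on $\Y$ with loss vectors $\bar e(t)$. It outputs $y^t\in\Y$, and she plays $\beta^t_j=\sum_ky^t_{j,k}$. By the choice of $n$,
\begin{equation}\label{eq:inner}
\sum_{t\in B}\langle y^t-y^B,\bar e(t)\rangle\le\eps n.
\end{equation}
When the block ends, slot $(j,k)$ gives each of its experts the gain
\[
g_B(e)=\frac kn\sum_{t\in B}\big(y^t_{j,k}-y^B_{j,k}\big)\,e(t)\in[-1,1].
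\]

\medskip\noindent\textbf{Step 2 (One period of $T_0$ rounds).}
Fix any sequence of reward vectors and any valid tests $\ell_1,\dots,\ell_N$. Let $e_{j,k}$ be the expert that Lemma~\ref{lem:cover} provides for the slot $(j,k)$ and the test $\ell_j$. Note that
\[
g_B(e)^2\le|g_B(e)|\le\frac kn\sum_{t\in B}\big(y^t_{j,k}+y^B_{j,k}\big).
\]
Apply \eqref{eq:hedge} to $e_{j,k}$, multiply by $n/k$, and sum over the slots. With \eqref{eq:inner}, this gives
\[
\sum_B\sum_{t\in B}\sum_{j,k}\big(y^t_{j,k}-y^B_{j,k}\big)e_{j,k}(t)
\le\eps T_0+2\eps T_0+\frac{nNL\Lambda}\eps\le4\eps T_0.
\]
By Lemma~\ref{lem:cover}(b), $\sum_B\sum_{t\in B}\sum_{j,k}y^B_{j,k}e_{j,k}(t)\le5\eps T_0$. Adding the two bounds and using Lemma~\ref{lem:cover}(a), we obtain
\begin{equation}\label{eq:period}
\sum_{t=1}^{T_0}\sum_j\beta^t_j\min\{1,\ell_j(r^t)\}\le11\eps T_0.
\end{equation}

\medskip\noindent\textbf{Step 3 (Longer horizons).}
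The learner restarts every $T_0$ rounds. The bound $11\eps T_0$ also holds for an incomplete period: pad it with zero vectors, on which every test vanishes. For $T\ge T_0$, the sum in \eqref{eq:period} taken over $T$ rounds is therefore at most $11\eps T_0\lceil T/T_0\rceil\le22\eps T$. This holds for every sequence of play.

Given the history, $b^t$ is independent of $a^t$, so $\E u_O(a^t,b^t)=\E u_O(a^t,\beta^t)$. Lemma~\ref{lem:tests} now bounds the surplus by $44\eps T$. The tests $\ell_j(r)=(r_{\pi(j)}-r_j)/2$ take values in $[-1,1]$ on reward vectors, so the swap regret is also at most $44\eps T$. Replacing $\eps$ by $\eps/44$ completes the proof.
\end{proof}

\subsection{Bandit learners}

Theorem~\ref{thm:upper} has no analogue under bandit feedback, even with two actions and a known matrix $u_L$.

\begin{theorem}\label{thm:bandit}
For every integer $m\ge1$ there is a $2m\times2$ matrix $u_L$, with no weakly dominated learner action, that has the following property. For every $T$ and every bandit learner, there are utilities $u_O$ and a stationary mixed strategy that give the optimizer surplus at least $\frac T2(1-T/m)$.
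\end{theorem}
\begin{proof}
The optimizer's actions are the pairs $(i,j)\in[m]\times\{1,2\}$. Against $(i,j)$, action $b_j$ earns $(i-1)/m$ and the other action earns $i/m$. For $p\in\{1,2\}$, define a game $G_p$ as follows. If the learner plays $b_p$, the optimizer receives $1$ when $j=p$ and $-1$ otherwise. If she plays her other action, he receives $0$. Since $b_p$ is a best response only when $\Pr[j=p]\le1/2$, both games have $V\le0$.

In $G_p$, let the optimizer play $(i,p)$ with a fresh uniform $i$ in each round. His total utility is the number of times that the learner plays $b_p$. Whichever action she plays, the laws of her observation in the two games are at total variation distance $1/m$. The laws of her whole history are thus within $T/m$. Hence $\Pr_{G_1}[b^t=b_1]+\Pr_{G_2}[b^t=b_2]\ge1-T/m$ for every $t\le T$. Sum over $t$ and take the better of the two games.
\end{proof}

Two questions remain open. We do not know whether a game-aware learner can manage with $N^{1-\gamma(\eps)}$ rounds for some $\gamma(\eps)>0$, as Theorem~\ref{thm:aware} allows. We also expect that the dependence on $\eps$ in Theorem~\ref{thm:upper} can be made quadratic without losing the dependence on $N$.

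\begin{conjecture}
Some game-agnostic learner concedes surplus at most $\sqrt{NT}\,\polylog(NT)$ in every game.
\end{conjecture}

\appendix
\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:cover}}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Fix a slot $(j,k)$ and write $D_i(r)=r_i-r_j$. Set
\[
W=\frac4\rho,\qquad
F=\frac{4nW}\eps,\qquad
m=\Big\lceil\Big(\frac{WF}\eps\Big)^2\ln(2T_0)\Big\rceil,\qquad
C=\frac6{\delta_L},\qquad
\zeta=\frac\eps{8N}.
\]

\medskip\noindent\textbf{Step 1 (The experts).}
An \emph{atom} is a triple $(s,t_0,c')$, where $s\in[N]$, $t_0\in[T_0]$, and $c'\in[-C,C]$ is an integer multiple of $\zeta^2/C$. Its value in round $t$ is $c'D_s(r^t)/|D_s(r^{t_0})|$ if $t\ge t_0$ and the denominator is nonzero. Otherwise its value is $0$. There are at most $A=3NT_0(C/\zeta)^2$ atoms.

An expert in $\Ex_{j,k}$ is specified by a time $\tau\in\{0,\dots,T_0\}$ and by $m+1$ lists of $4k$ atoms each. Let $\hat w_0(t),\dots,\hat w_m(t)$ be the sums of the values in these lists. For $t>\tau$, the expert outputs $1$. For $t\le\tau$, it outputs
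\[
\hat w_0(t)+\frac1m\sum_{l=1}^m\max\{\hat w_l(t),\,W(1-F)\},
\]
clipped to $[-1,1]$. Thus $\ln|\Ex_{j,k}|\le k\Lambda$ for $\Lambda=\ln(T_0+1)+4(m+1)\ln A$. Writing $\Gamma=\log(NT_0/\eps)$, we have $W=O(\Gamma/\eps)$, $F=O(\Gamma^2/\eps^4)$, $m=O(\Gamma^7/\eps^{12})$ and $\ln A=O(\Gamma^2)$. This gives the stated bound on $\Lambda$.

Now fix the reward vectors and a valid test $\ell=\sum_i\lambda_iD_i$. If no block selects $(j,k)$, an expert with $\tau=0$ satisfies (a) and (b). Otherwise, let $\tau$, $x$, $K$, $R$, $q$ and $S_{q+1}$ refer to the \emph{last} block that selects $(j,k)$. Then $|S_{q+1}|<4k$. There is a point $z\in x+2q\rho K\subseteq2K$ with
\[
\gamma_i:=z_j-z_i\ge\delta_qR_{ij}\qquad\text{for all }i.
\]
Our expert will use this $\tau$, so only the rounds $t\le\tau$ need attention. If $R_{ij}=0$, then $D_i$ vanishes on $K$, and we drop the term $\lambda_iD_i$ from $\ell$. From now on, $i$ ranges over the remaining indices, for which $\gamma_i>0$. Validity gives $\ell\ge-1$ on $K$, and so
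\begin{equation}\label{eq:mass}
\sum_i\lambda_i\gamma_i=-\ell(z)\le2.
\end{equation}

\medskip\noindent\textbf{Step 2 (Replacing each competitor by a mixture from $S_{q+1}$).}
Fix $i$ and a point $r\in K$. Apply Lemma~\ref{lem:perturb} to $z+\rho r$ with $\eta=\delta_q/2\le\rho$. We obtain $\xi\in\eta K$ and an action $s$ that is $\delta_{q+1}$-clear at $z+\rho r+\xi$. This point lies in $x+2(q+1)\rho K$, so $s\in S_{q+1}$. Its coordinate $s$ is at least its coordinate $i$, which gives
\[
\gamma_s-\gamma_i+\rho\big(D_i(r)-D_s(r)\big)\le\xi_s-\xi_i\le\eta(R_{sj}+R_{ij})\le\frac{\gamma_s+\gamma_i}2.
\]
So for every $r\in K$, some $s\in S_{q+1}$ satisfies $\rho(D_i(r)-D_s(r))+\gamma_s/2\le3\gamma_i/2$. The left side is affine in $r$. By the minimax theorem there is a distribution $\mu_i$ on $S_{q+1}$ such that the test $u_i=\sum_s\mu_{is}D_s$ satisfies
\[
\rho\big(D_i(r)-u_i(r)\big)+\frac12\sum_s\mu_{is}\gamma_s\le\frac32\gamma_i\qquad\text{for all }r\in K.
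\]
Put $h_i=2\gamma_i/\rho$. Since every $\gamma_s\ge0$ and $0\in K$, we conclude that
\begin{equation}\label{eq:replace}
v_i:=1-\frac{D_i-u_i}{h_i}\ge0\ \text{ on }K,
\qquad\text{and}\qquad
\sum_s\mu_{is}R_{sj}\le\frac{3\gamma_i}{\delta_q}.
\end{equation}
Let $p_i=\lambda_ih_i$ and $w_0=\sum_i\lambda_iu_i$. By \eqref{eq:mass}, $\sum_ip_i\le W$. Also, $w_0$ is a test for $j$, and
\begin{equation}\label{eq:split}
\ell=w_0+\sum_ip_i(1-v_i).
\end{equation}

\medskip\noindent\textbf{Step 3 (Truncation).}
The functions $v_i$ can be very large, which would prevent us from sampling the sum in \eqref{eq:split}. We therefore define
\[
f=w_0+\sum_ip_i\big(1-\min\{v_i,F\}\big).
\]
Clearly $f\ge\ell\ge-1$ on $K$. We claim that $f(r^t)$ has average at most $3\eps$ over every block $B$ that selects $(j,k)$.

Let $x_B$ be the average reward vector of $B$. The block ends no later than round $\tau$, so its convex hull is contained in $K$. Since it selects $(j,k)$, there is a $\kappa\in K$ such that coordinate $j$ of $x_B+\eps\kappa$ is a largest one. Every test for $j$ is nonpositive at this point. Hence, for every test $\ell'$ for $j$ and every $c\ge0$,
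\begin{equation}\label{eq:near}
\ell'\ge-c\text{ on }K\quad\Longrightarrow\quad\ell'(x_B)\le c\eps.
\end{equation}
By \eqref{eq:replace} and \eqref{eq:split}, $w_0\ge-1-W$ on $K$. So $w_0(x_B)\le\eps(1+W)$, and
\[
\frac1n\sum_{t\in B}\sum_ip_iv_i(r^t)=w_0(x_B)+\sum_ip_i-\ell(x_B)\le(1+\eps)(1+W)\le4W.
\]
Let $I$ be the set of $i$ such that $v_i(r^t)>F$ for some $t\in B$. All terms on the left are nonnegative, so $\sum_{i\in I}p_i\le4nW/F=\eps$. Now consider
\[
\ell'=\ell-\sum_{i\in I}p_i(1-v_i)=\sum_{i\notin I}\lambda_iD_i+\sum_{i\in I}\lambda_iu_i.
\]
The first expression shows that $\ell'\ge-1-\eps$ on $K$, and the second shows that $\ell'$ is a test for $j$. By \eqref{eq:near}, $\ell'(x_B)\le2\eps$. In the rounds of $B$, truncation affects only the indices in $I$, and each of these contributes at most $p_i$ to the sum in $f$. Therefore $f(r^t)\le\ell'(r^t)+\eps$ for all $t\in B$, which proves the claim.

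\medskip\noindent\textbf{Step 4 (Sampling).}
Define a random linear function $w$ as follows. With probability $p_i/W$, it equals $W(1-v_i)=(W/h_i)(D_i-u_i)$. With the remaining probability, it is zero. For $r\in K$, the variable $\max\{w(r),W(1-F)\}$ lies in $[W(1-F),W]$ and has mean $f(r)-w_0(r)$.

Draw $m$ independent copies $w_1,\dots,w_m$. By Hoeffding's inequality, the bound
\begin{equation}\label{eq:sample}
\Big|f(r^t)-w_0(r^t)-\frac1m\sum_{l=1}^m\max\{w_l(r^t),W(1-F)\}\Big|\le\eps
\end{equation}
fails in a given round $t\le\tau$ with probability at most $2\exp(-2m\eps^2/(WF)^2)<1/T_0$. We can therefore fix $w_1,\dots,w_m$ so that \eqref{eq:sample} holds for all $t\le\tau$.

\medskip\noindent\textbf{Step 5 (Rounding to atoms).}
Each of $w_0,\dots,w_m$ is a sum of at most $|S_{q+1}|+1\le4k$ terms of the form $cD_s$. Every such term satisfies $|c|R_{sj}\le C$. Indeed, by \eqref{eq:mass} and \eqref{eq:replace},
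\[
\sum_i\lambda_i\mu_{is}R_{sj}\le\frac6{\delta_q},\qquad
\frac W{h_i}R_{ij}\le\frac2{\delta_q},\qquad
\frac W{h_i}\mu_{is}R_{sj}\le\frac6{\delta_q},
\]
where we used $W/h_i=2/\gamma_i$. Moreover, $\delta_q\ge\delta_L$.

Each term is within $\zeta$ of a single atom in all rounds $t\le\tau$. If $|cD_s(r^t)|\le\zeta$ in all these rounds, use an atom with $c'=0$. Otherwise, let $t_0$ be the first round with $|cD_s(r^{t_0})|>\zeta$. Let $c'$ be $c|D_s(r^{t_0})|$, rounded toward zero to a multiple of $\zeta^2/C$. Before round $t_0$ the error is at most $\zeta$. For $t_0\le t\le\tau$ it is at most
\[
\frac{\zeta^2}C\cdot\frac{|cD_s(r^t)|}{|cD_s(r^{t_0})|}\le\frac{\zeta^2}C\cdot\frac C\zeta=\zeta.
\]

Replace every term by its atom, and pad the lists with zero atoms. This defines an expert $e\in\Ex_{j,k}$ with $|\hat w_l(t)-w_l(r^t)|\le4k\zeta\le\eps/2$ for all $l$ and all $t\le\tau$. Clipping is $1$-Lipschitz, as is taking the maximum with a constant. Since $f(r^t)\ge-1$, inequality \eqref{eq:sample} gives
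\[
\big|e(t)-\min\{1,f(r^t)\}\big|\le2\eps\qquad\text{for all }t\le\tau.
\]
Property (a) follows from $f\ge\ell$ for $t\le\tau$, and from $e(t)=1$ for $t>\tau$. Property (b) follows from Step~3.
\end{proof}

\end{document}
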